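# Survivor effects without cross-world independence when treatment is given in many doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment and unmeasured causes of the outcome generate a truncating event through independent mechanisms, the comparison of survivors equals the survivor average causal effect under monotonicity and a cross-world independence. We determine how far this independence can be dispensed with when treatment consists of $k$ doses. We keep monotonicity and assume that adverse reactions to doses have no carry-over, that single-world independence holds for the set of reactions under every dosing pattern, and that the mean effect of one dose in each principal stratum is within $\delta$ of its average. Adding up the doses bounds the bias by $k\delta$. We show that, for a fixed probability of reacting, the worst-case bias has order exactly $k\delta/\log k$. The order is $\delta\sqrt{k}$ if the outcome depends only on cumulative dose, $\delta\sqrt{k/\log k}$ if reactions are independent given a predisposition unrelated to the outcome, and $\delta$ if reactions are independent. In the last case we find the exact constant for large $k$. The lower bounds hold even if every dosing pattern is tested experimentally. For cumulative-dose outcomes, we also show that the worst-case error of the mediation formula is, up to absolute constants, $\delta$ times the approximate degree of the Boolean function that maps reactions to the mediator.

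## 1. Introduction

Trial outcomes are often undefined, or of no interest, after death or nonadherence. Piccininni and Stensrud [1] showed that comparing the participants who avoid such an event can be valid despite unmeasured common causes of the event and the outcome. Their key condition is that treatment causes the event through a mechanism independent of these common causes.

Their results give the comparison two interpretations. It is a conditional separable effect if treatment splits into one component acting on the event and another acting on the outcome [2,3]. It is the survivor average causal effect (SACE) [4] if monotonicity and a cross-world independence hold [1, Proposition 2]. As they note for maternal smoking, a suitable split may be hard to imagine. Cross-world independence, in turn, cannot be verified experimentally, and it can fail when no single-world confounding exists [2,5].

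Existing ways to avoid such an independence include bounds [2,6,7], restrictions on interaction or effect modification [8,9], and susceptibility markers [10]. Here we use a different feature of many treatments: they are administered repeatedly. Each nicotine patch can both irritate the skin and affect abstinence, so the doses are not separable components. However, one patch can be enough to cause a reaction while having little effect on the outcome.

In this article, we quantify how much this asymmetry reveals about cross-world dependence. Under the assumptions of Section 3, the bias for the SACE vanishes as a fixed total effect heterogeneity $k\delta$ is spread over more doses, whatever the dependence among reactions. We give matching upper and lower bounds in four models, and examples showing that the conclusion fails when key assumptions are weakened. We then apply the argument to natural effects [8,11].

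Smoothness of treatment response has been used for partial identification before [12]. Our proofs draw on approximate inclusion–exclusion [13], polynomial approximation of Boolean functions [14–17], and the complex-analytic method for population recovery [18,19]. To our knowledge, these tools have not previously been used to bound cross-world dependence.

## 2. Setup and notation

Let $[k]=\{1,\dots,k\}$, with $k\ge2$. A dosing pattern is a set $S\subseteq[k]$. A randomized trial assigns either all doses ($A=1$, $S=[k]$) or none ($A=0$, $S=\emptyset$). The binary variable $D$ indicates the post-treatment event, and $Y$ is the outcome. Superscripts denote counterfactuals, all outcomes are integrable, and logarithms are natural.

Let $R\subseteq[k]$ be the set of occasions on which a reaction of the treatment-related type occurs. The mechanism $D_A$ of [1] is the indicator that $R\ne\emptyset$. We interpret $R^S$ as the reactions that would occur if pattern $S$ were administered in full, with each reaction treated as it arose. Write
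$$B=R^{[k]},\qquad B_0=R^{\emptyset},\qquad r=\Pr(B=\emptyset).$$
Thus $B$ lists the doses to which a person would react, and its values define principal strata.

There are two further unmeasured, discrete variables. The variable $U$ contains the common causes of $D$ and $Y$. The variable $G$ is a predisposition to reactions, such as skin sensitivity, and may be taken to be constant.

## 3. Dose-specific mechanisms

We first state the causal model of [1] for all dosing patterns, with $R$ in place of $D_A$.

**Assumption 1.** A finest fully randomized causally interpreted structured tree graph (FFRCISTG) model [4,20] holds for the graph with edges
$$S\to R\leftarrow G,\qquad R\to D\leftarrow U,\qquad S,R,D,U\to Y.$$
Moreover, $R^S\neq\emptyset$ implies $D^S=1$, and $\Pr(A=a,D=0)>0$ for $a=0,1$.

Let $D_*$ be the value of $D$ when $R$ is set to $\emptyset$. Let $Y_S$ be the outcome under pattern $S$ when $R$ is set to $\emptyset$ and $D$ to $0$. Assumption 1 implies
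$$(G,R^S)\perp\!\!\!\perp (D_*,Y_S)\quad\text{for every }S. \tag{1}$$
The same pattern appears on both sides of (1). In particular, (1) does not say that $B$ is independent of $Y_\emptyset$. Because $R$ is a single node, reactions to different doses can be arbitrarily dependent.

**Assumption 2 (no carry-over).** For every $S$, $R^S\cap S=B\cap S$.

In words, whether an administered dose causes a reaction does not depend on which other doses are given. The next condition is Assumption 6 of [1].

**Assumption 3 (monotonicity).** If $B=\emptyset$, then $B_0=\emptyset$.

Finally, let $\tau_{S,j}=Y_{S\cup\{j\}}-Y_S$ be the direct effect of one additional dose.

**Assumption 4.** There is a $\delta>0$ such that, for every $S$ and $j\notin S$,
$$\left|\mathbb E(\tau_{S,j}\mid B,G,D_*=0)-\mathbb E(\tau_{S,j}\mid D_*=0)\right|\le\delta .$$

Assumption 4 holds if no single dose changes anyone's outcome by more than $\delta/2$. For a binary outcome, it suffices that no dose changes the risk in any of these strata by more than $\delta/2$. Like monotonicity, this is an inequality involving several worlds, and it needs subject-matter justification. It imposes no independence. When $\delta$ is of order $1/k$, it permits the effect of the full treatment to differ between strata by a constant amount.

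## 4. Causal effects

**Definition 1.** The survivor average causal effect and the observed survivor contrast are
$$SACE=\mathbb E\big(Y^{[k]}-Y^{\emptyset}\mid D^{[k]}=D^{\emptyset}=0\big),$$
$$\Delta=\mathbb E(Y\mid A=1,D=0)-\mathbb E(Y\mid A=0,D=0).$$

Their difference is governed by an extremal problem that no longer involves $U$.

**Definition 2.** A *scheme* is a law for $(B,G)$ together with functions $Z_S=Z_S(B,G)$, $S\subseteq[k]$, such that, almost surely,
$$\mathbb E(Z_S\mid B\cap S,G)=0,\qquad |Z_{S\cup\{j\}}-Z_S|\le1 \tag{2}$$
for all $S$ and $j$. If $r>0$, its *value* is $v=\mathbb E(Z_\emptyset\mid B=\emptyset)$.

Every scheme has $Z_{[k]}=0$, and hence $|Z_S|\le k$.

**Lemma 1.** Under Assumptions 1–4, the variables
$$Z_S=\{\mathbb E(Y_S\mid B,G,D_*=0)-\mathbb E(Y_S\mid D_*=0)\}/\delta$$
form a scheme, and $SACE-\Delta=-\delta v$.

Conversely, every scheme comes from a causal model.

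**Lemma 2.** Let $k\delta\le1/2$. For every scheme with value $v$, there are two models with a binary outcome that satisfy Assumptions 1–4, have the given law of $(B,G)$, and have
$$\Delta=0,\qquad SACE=\pm\delta v.$$
For every $S$, the law of $(G,R^S,D^S,Y_S)$ is the same in both models. If $Z_S$ depends on $S$ only through $|S|$, so does $Y_S$.

The same statements hold with $SACE=\pm\delta v/8$ for an outcome in $[0,1]$ satisfying $|\tau_{S,j}|\le\delta/2$ for every individual.

Both lemmas are proven in Appendix A. A trial cannot distinguish the two models in Lemma 2, even if it has all $2^k$ arms and records $G$ and every reaction. Our lower bounds therefore apply to every estimator, and not only to $\Delta$.

## 5. Identification

For $0<r<1$, let $\beta_k(r)$ be the supremum of $|SACE-\Delta|/\delta$ over models satisfying Assumptions 1–4 with $\Pr(B=\emptyset)=r$. We also consider the supremum over three submodels:

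- $\beta_k^{\rm ind}(r)$: the events $\{j\in B\}$ are mutually independent.
- $\beta_k^{\rm pre}(r)$: these events are mutually independent given the predisposition $G$.
- $\beta_k^{\rm cum}(r)$: $Y_S$ depends on $S$ only through the cumulative dose $|S|$.

By Lemmas 1 and 2, each is the supremum of $|v|$ over the corresponding schemes. Rescaling the outcome shows that these quantities do not depend on $\delta$.

Using (1) only for the two trial arms gives $|v|\le k\min\{1,(1-r)/r\}$. For independent reactions, the other patterns remove the factor $k$ entirely.

**Proposition 1.** For $0<r<1$,
$$\beta_k^{\rm ind}(r)\le\frac{(2r^{-1/k}-1)^k-1}{2}\le\frac{r^{-2}-1}{2}.$$
The first inequality is an equality when $k\ge r^{-2}\log(1/r)$. In particular, $\beta_k^{\rm ind}(r)\to(r^{-2}-1)/2$ as $k\to\infty$.

For intuition, consider the people who would react to both dose 3 and dose 17. We could find them by giving only those two doses. Under that pattern, (1) says that their mean outcome is the same as everyone else's. Under no treatment, which is only two doses away, the two means differ by at most $2\delta$. Inclusion–exclusion combines such statements into a statement about people who would never react.

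When reactions cluster, exact inclusion–exclusion can have very large terms. The bias is nevertheless of smaller order than $k\delta$.

**Proposition 2.** For $0<r<1$ and $k\ge2$,
$$\beta_k^{\rm pre}(r)\le\frac{1-r}{r}\min\left\{5\sqrt{\frac{k}{\log k}},\ \frac{1+\sqrt{2k+1}}2\right\},$$
$$\beta_k^{\rm cum}(r)\le\frac{1-r}{r}\left(1+\frac\pi4\sqrt k\right),\qquad \beta_k(r)\le\frac{1-r}{r}\,\frac{20k}{\log k}.$$
Conversely, there is an absolute constant $c>0$ such that, for each $r$ and all sufficiently large $k$,
$$\beta_k^{\rm pre}(r)\ge c(1-r)\sqrt{\frac{k}{\log k}},\qquad \beta_k^{\rm cum}(r)\ge c(1-r)\sqrt k,\qquad \beta_k(r)\ge c(1-r)\frac{k}{\log k}.$$

Proposition 1 and the upper bounds are proven in Appendix A, and the lower bounds in Appendix B. With $r$ and $k\delta$ fixed, the results are as follows.

| Additional restriction | Order of the worst-case bias |
|---|---|
| Independent reactions | $1/k$ |
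| Reactions independent given $G$ | $1/\sqrt{k\log k}$ |
| Outcome depends on cumulative dose | $1/\sqrt{k}$ |
| None | $1/\log k$ |

Thus the SACE formula of [1] is recovered in the limit without its cross-world independence, and the rates cannot be improved.

The upper bounds can be evaluated from the two-arm trial. If $B_0=\emptyset$, then
$$r=\Pr(D=0\mid A=1)/\Pr(D=0\mid A=0).$$
In general $r\ge\Pr(D=0\mid A=1)$, and this probability can be substituted because the bounds decrease in $r$.

The next result shows that small dose effects are not enough on their own.

**Proposition 3.** Let $k\delta\le1/2$. After any one of the following changes, there is a model satisfying the remaining assumptions with a binary outcome, $r=1/2$, and $|SACE-\Delta|\ge k\delta/4$:

(a) Assumption 1 is imposed only with the binary variable $D_A$ in place of $R$;

(b) Assumption 2 is dropped;

(c) Assumption 3 is dropped.

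The examples are given in Appendix C. Limited carry-over is harmless, however. Suppose that the reaction on occasion $j$ depends only on the doses in a fixed set $P_j$ with $|P_j|\le m$. Then $Z'_S=Z_{\cup_{j\in S}P_j}/m$ satisfies (2). The upper bounds for $\beta^{\rm ind}_k$, $\beta^{\rm pre}_k$ and $\beta_k$ therefore remain valid after multiplication by $m$.

## 6. Adherence to nicotine patches

Piccininni and Stensrud discuss a trial comparing nicotine patches with e-cigarettes in pregnancy [21]. At four weeks, 22.5% and 39.9% of participants, respectively, were using their allocated product.

For illustration, take these figures as the adherence probabilities. Let $k=28$, and let $S$ be the days on which a patch replaces the e-cigarette. Suppose that only patches cause skin reactions, so that $r\approx0.564$, and that Assumptions 1–4 hold.

Using only the two arms bounds the bias by about $21.7\delta$. Our bounds are about $4.0\delta$ for a cumulative-dose outcome, $3.3\delta$ if reactions are independent given skin sensitivity, and $1.1\delta$ if reactions are independent. The unrestricted bound gives no improvement at this value of $k$.

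Whether the assumptions hold in this trial is a separate question. For example, lasting skin sensitization would violate Assumption 2.

## 7. The mediation formula revisited

The same cross-world dependence is the obstacle to identifying natural effects in an FFRCISTG model [2,5]. Consider a binary mediator $M^S=f(R^S)$, where $f$ is any nonconstant Boolean function of the $k$ reaction indicators. Let $Y_{S,m}$ be the outcome under pattern $S$ and mediator value $m$, so that $Y^S=Y_{S,M^S}$.

**Assumption 5.** For every $S$, $m$ and $j\notin S$, we have $Y_{S,m}\perp\!\!\!\perp R^S$, and $\mathbb E(Y_{S\cup\{j\},m}-Y_{S,m}\mid B)$ is within $\delta$ of its mean. Also, $\Pr(M=m\mid A=0)>0$.

The error of the mediation formula [11] is
$$\mathcal E=\mathbb E\big(Y_{\emptyset,M^{[k]}}\big)-\sum_m\mathbb E(Y\mid A=0,M=m)\Pr(M=m\mid A=1).$$
The *approximate degree* $\widetilde{\deg}(f)$ is the least degree of a real polynomial that is within $1/3$ of $f$ everywhere on $\{0,1\}^k$ [14].

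**Proposition 4.** Suppose Assumptions 2 and 5 hold.

(a) If $f$ indicates at least one reaction, then $|\mathcal E|\le40k\delta/\log k$.

(b) Let $f$ be any nonconstant Boolean function. Over models in which $Y_{S,m}$ depends on $S$ only through $|S|$,
$$\tfrac13\,\delta\,\widetilde{\deg}(f)\le\sup|\mathcal E|\le102\,\delta\,\widetilde{\deg}(f).$$

A proof is given in Appendix D. Monotonicity is not needed here.

For cumulative-dose outcomes and fixed $k\delta$, the worst-case error therefore vanishes if and only if $\widetilde{\deg}(f)=o(k)$. If the mediator indicates at least $t$ reactions, its approximate degree has order $\sqrt{t(k-t+1)}$ [15]. The error vanishes when a few reactions suffice, but not when half of the doses must cause one.

## 8. Conclusion

For repeated treatments without carry-over in the reactions, single-world independence and small per-dose heterogeneity constrain cross-world dependence much more than the two trial arms suggest. We have determined the exact order of this constraint in four models.

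The results have three limitations. They describe the worst case for a given $r$, rather than the identified set for each observed distribution. They require that preventing the consequences of a reaction is conceivable, which is easier to accept for skin irritation than for death. Finally, the unrestricted rate is slow, so useful bounds will typically need one of the three additional restrictions.

## Appendix A. Proofs of main results

**Proof of Lemma 1.** Under Assumption 1, for fixed $S,g,u$, the variables
$$G,\quad R^{S,g},\quad U,\quad D^{R=\emptyset,u},\quad Y^{S,R=\emptyset,D=0,u}$$
are mutually independent. Evaluating their joint law on $\{G=g,U=u\}$ gives (1).

Write $\mathbb E_*$ for expectation given $D_*=0$. By (1) with $S=[k]$, this conditioning does not change the law of $(B,G)$. By (1) and Assumption 2, $\mathbb E_*(Y_S\mid B\cap S,G)=\mathbb E_*Y_S$. This is the first condition in (2), and the second is Assumption 4.

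We have $D^S=0$ exactly when $R^S=\emptyset$ and $D_*=0$, and then $Y^S=Y_S$. By Assumption 3, the always-survivors are those with $B=\emptyset$ and $D_*=0$, that is, those with $D^{[k]}=0$. Their mean outcome under treatment is therefore $\mathbb E(Y\mid A=1,D=0)$. By (1) with $S=\emptyset$, $\mathbb E(Y\mid A=0,D=0)=\mathbb E_*Y_\emptyset$. Hence
$$SACE-\Delta=\mathbb E_*Y_\emptyset-\mathbb E_*(Y_\emptyset\mid B=\emptyset)=-\delta v.\qquad\square$$

**Proof of Lemma 2.** Take $U$ constant, $R^S=B\cap S$, and $D=\mathbf 1\{R\ne\emptyset\}$. Let $V$ be an independent uniform variable on $[0,1]$, and put
$$Y_S=\mathbf 1\{V\le\tfrac12+\delta Z_S\}. \tag{3}$$
Let the outcome be unaffected by interventions on $R$ and $D$. The threshold in (3) lies in $[0,1]$ because $|Z_S|\le k$. By (2), $Y_S$ is a fair coin independent of $(G,R^S)$.

To define interventions on $G$, let $B^g=B$ when $G=g$. Otherwise, draw $B^g$ independently from the law of $B$ given $G=g$. Then $G$, $R^{S,g}=B^g\cap S$ and $Y_S$ are mutually independent, so Assumption 1 holds. Assumptions 2–4 are immediate, and $\Delta=0$, $SACE=-\delta v$. Replacing $Z$ by $-Z$ gives the second model.

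For the last statement, consider the density equal to $1-t$ on $[0,1/2]$ and $1+t$ on $(1/2,1]$, where $|t|\le1/2$. Its mean is $1/2+t/4$, and its distribution function is $y-t\min(y,1-y)$. The density is at least $1/2$, so the quantile function $Q_t$ is 1-Lipschitz in $t$. Put $Y_S=Q_{\delta Z_S/2}(V)$. Because the density is affine in $t$, (2) makes $Y_S$ uniform given $(G,R^S)$. Moreover, $|\tau_{S,j}|\le\delta/2$ and $SACE=-\delta v/8$. $\square$

If $Z_S$ is a scheme, then $\mathbb E(Z_S\mid B)$ is a scheme with constant $G$ and the same value. We therefore take $G$ constant, except when treating $\beta_k^{\rm pre}$.

**Proof of Proposition 1.** By (2), $\mathbb E(Z_S\mathbf 1\{S\subseteq B\})=0$ for every $S$. Summing with alternating signs gives
$$0=rv+\mathbb E\Big[\mathbf 1\{B\ne\emptyset\}\sum_{S\subseteq B}(-1)^{|S|}Z_S\Big].$$
For $B\neq\emptyset$, pair the subsets of $B$ that differ only in the element $\min B$. Each pair contributes at most 1 in absolute value, so the inner sum is at most $2^{|B|-1}$ in absolute value. With $q_j=\Pr(j\in B)$,
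$$|v|\le\frac{\mathbb E\,2^{|B|}-r}{2r}=\frac12\Big(\prod_j\frac{1+q_j}{1-q_j}-1\Big)\le\frac{r^{-2}-1}{2}. \tag{4}$$
This argument also covers $r=1$ and fewer than two doses.

Put $x_j=-\log(1-q_j)$, so that $\sum_jx_j=\log(1/r)$. The logarithm of the $j$th factor in (4) is $\log(2e^{x_j}-1)$, which is concave in $x_j$. The product is thus largest when all $q_j$ equal $q=1-r^{1/k}$. It then equals $W=w^k$, where $w=(1+q)/(1-q)=2r^{-1/k}-1$.

For sharpness, take $q_j=q$ and
$$Z_S=\tfrac12\left\{(-1)^{|B|}w^{k-|S\cup B|}-(-1)^{|S\cap B|}\right\}. \tag{5}$$
Given $B\cap S$, each coordinate outside $S$ contributes a factor with mean $(1-q)w-q=1$ to the first term. Thus $\mathbb E(Z_S\mid B\cap S)=0$.

Adding $j\in B$ to $S$ changes (5) by 1 in absolute value. Adding $j\notin B$ changes it by at most
$$\tfrac12W(1-1/w)\le qW\le\frac{\log(1/r)}{kr^2}\le1.$$
Hence (5) is a scheme, and its value is $(W-1)/2$. $\square$

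**Proof of the upper bounds in Proposition 2.**

*Predisposition.* Fix $g$ with $x=\Pr(B=\emptyset\mid G=g)=e^{-\lambda}>0$, and put $z=|Z_\emptyset(\emptyset,g)|$. It suffices to prove $xz\le C(1-x)$ for each of the two claimed values of $C$. Averaging over $g$ then gives $r|v|\le C(1-r)$.

Let $S$ contain the $s$ doses with the largest reaction probabilities given $G=g$. Given $G=g$ and $B\cap S=\emptyset$, the variables $Z_{S\cup T}$, $T\subseteq[k]\setminus S$, form a scheme with independent reactions. Its probability of no reaction is at least $e^{-\lambda(1-s/k)}$. By (4) and $|Z_S-Z_\emptyset|\le s$,
$$z\le s+\tfrac12\{e^{2\lambda(1-s/k)}-1\},\qquad s=0,\dots,k. \tag{6}$$
If $x=1$, this gives $z=0$. Otherwise, taking $s=0$ and $s=k$,
$$\frac{xz}{1-x}\le\min\Big\{\frac{1+x}{2x},\frac{kx}{1-x}\Big\}\le\frac{1+\sqrt{2k+1}}2,$$
because the first function decreases, the second increases, and they cross at $x=(2k+1)^{-1/2}$.

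Now put $K=\sqrt{k/\log k}$, so that $K\ge\sqrt e$ and $\log K\ge(\log k)/4$. If $x\ge1/K$, the choice $s=0$ gives $xz\le K(1-x)$. Otherwise, write $\lambda=\log K+t$ with $t>0$, and take $s=\lceil kt/\lambda\rceil\le1+4K^2t$. Then (6) gives $z\le K^2(1+4t)$. Since $1-x>1-e^{-1/2}>0.39$,
$$xz\le K(1+4t)e^{-t}\le1.9K\le5K(1-x).$$

*Cumulative dose.* Write $Z_s$ for $Z_S$ with $|S|=s$. By (2), both $Z_s$ and $Z_{s+1}$ are orthogonal to every polynomial of degree at most $s$ in the reaction indicators. For a function $f$ of $B$, let $e_s(f)$ be its least uniform approximation error by such polynomials. Since $Z_k=0$,
$$|\mathbb E\{Z_0f(B)\}|\le\sum_{s=0}^{k-1}|\mathbb E\{(Z_s-Z_{s+1})f(B)\}|\le\sum_{s=0}^{k-1}e_s(f). \tag{7}$$
For $f=\mathbf 1\{B=\emptyset\}$, we use the Chebyshev polynomials $T_s$, as in [13,14]:
$$P_s(B)=T_s\Big(\frac{k+1-2|B|}{k-1}\Big)\Big/T_s\Big(\frac{k+1}{k-1}\Big).$$
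Then $P_s(\emptyset)=1$, and $|P_s(B)|\le1/\cosh(s\gamma)$ for $B\neq\emptyset$, where $\gamma=\log\{(\sqrt k+1)/(\sqrt k-1)\}\ge2/\sqrt k$. The approximation error vanishes on $\{B=\emptyset\}$, so the middle expression in (7) gives
$$r|v|\le(1-r)\sum_{s\ge0}\frac1{\cosh(s\gamma)}\le(1-r)\Big(1+\frac{\pi}{2\gamma}\Big)\le(1-r)\Big(1+\frac\pi4\sqrt k\Big).$$

*No additional restriction.* Put $L=\log k$. Since $\mathbb EZ_\emptyset=0$, we always have $r|v|\le(1-r)k$. We may therefore assume $L\ge20$.

Let $S_\varepsilon$ include each dose independently with probability $\varepsilon$, independently of $B$. Define the polynomial
$$F_\varepsilon(w)=\mathbb E\{Z_{S_\varepsilon}(w^{|B|}-1)\},\qquad w\in\mathbb C.$$
Then $F_0(0)=rv$ and $F_1=0$. Coupling the sets $S_\varepsilon$ monotonically gives
$$|F_\varepsilon(w)-F_{\varepsilon'}(w)|\le2(1-r)k|\varepsilon-\varepsilon'|\qquad(|w|\le1). \tag{8}$$

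A better bound holds on the smaller disc $\mathcal K_\varepsilon=\{1-\varepsilon+\varepsilon z:|z|\le1\}$. For $w=1-\varepsilon+\varepsilon z$, we have $\mathbb E(z^{|B\cap S_\varepsilon|}\mid B)=w^{|B|}$. By (2), we also have $\mathbb E\{Z_{S_\varepsilon}(z^{|B\cap S_\varepsilon|}-1)\}=0$. With $\bar Z=\mathbb E(Z_{S_\varepsilon}\mid B)$, it follows that
$$F_\varepsilon(w)=\mathbb E\{(\bar Z-Z_{S_\varepsilon})(z^{|B\cap S_\varepsilon|}-1)\}.$$
Given $B$, changing one coordinate of $S_\varepsilon$ changes $Z_{S_\varepsilon}$ by at most 1. The Efron–Stein inequality gives $\operatorname{Var}(Z_{S_\varepsilon}\mid B)\le k\varepsilon$. Hence
$$|F_\varepsilon(w)|\le2(1-r)\sqrt{k\varepsilon}\qquad(w\in\mathcal K_\varepsilon). \tag{9}$$

We apply the three-lines argument of [19] to the differences $H=F_{2\varepsilon}-F_\varepsilon$, for $\varepsilon\le1/2$. By (8), $|H|\le M_0=2(1-r)k\varepsilon$ on the unit disc. By (9) and $\mathcal K_\varepsilon\subseteq\mathcal K_{2\varepsilon}$, $|H|\le3M_0/\sqrt{k\varepsilon}$ on $\mathcal K_\varepsilon$.

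The map $\zeta\mapsto(\zeta-1)/(\zeta+1)$ sends the half-plane $\operatorname{Re}\zeta\ge0$ into the unit disc, the line $\operatorname{Re}\zeta=(1-\varepsilon)/\varepsilon$ into $\mathcal K_\varepsilon$, and $1$ to $0$. Hadamard's three-lines theorem therefore gives
$$|H(0)|\le M_0\big(3/\sqrt{k\varepsilon}\big)^{\varepsilon/(1-\varepsilon)}.$$
For $\varepsilon\ge1/L$ and $L\ge20$, we have $3/\sqrt{k\varepsilon}\le k^{-1/4}$. Thus
$$|F_{2\varepsilon}(0)-F_\varepsilon(0)|\le2(1-r)k\,\varepsilon e^{-\varepsilon L/4}\le4(1-r)k\int_{\varepsilon/2}^{\varepsilon}e^{-xL/4}\,dx.$$

Choose a power of two $\varepsilon_0\in[1/L,2/L)$, and sum over $\varepsilon=\varepsilon_0,2\varepsilon_0,\dots,1/2$. This gives $|F_{\varepsilon_0}(0)|\le16(1-r)k/L$. By (8), $|F_0(0)-F_{\varepsilon_0}(0)|\le4(1-r)k/L$. Adding the two bounds completes the proof. $\square$

## Appendix B. Lower bounds

Two of our constructions start from a signed measure due to Špalek [16]. We include a proof of the properties we need.

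**Lemma 3.** Let $1\le d\le\sqrt k$ be an integer. There is a signed measure $\nu$ on the subsets of $[k]$ with $\nu(\emptyset)=1$ and $N:=\sum_{b\ne\emptyset}|\nu(b)|\le17$, such that
$$\nu\{b:b\supseteq T\}=0\quad\text{if }|T|\le d,\qquad |\nu\{b:b\supseteq T\}|\le17\Big(\frac{\max(2,d^2)}k\Big)^{|T|}\quad\text{if }|T|>d.$$

*Proof.* Consider the $d+1$ nodes $\{2\}\cup\{i^2:1\le i\le d\}$. Let $\ell_x$ be the Lagrange weights for evaluation at zero, so that $P(0)=\sum_x\ell_xP(x)$ whenever $\deg P\le d$. Then
$$|\ell_{i^2}|=\frac{2}{|i^2-2|}\prod_{j\le d,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2}{|i^2-2|}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{|i^2-2|}.$$
Since $i^2-2\ge i(i-1)$ for $i\ge2$, these terms sum to at most 8. All the weights sum to 1, so $|\ell_2|\le9$.

Give $\emptyset$ mass 1, and spread the mass $-\ell_x$ evenly over the sets of size $x$. For $|T|=t$, the fraction of sets of size $x$ that contain $T$ is $\binom xt/\binom kt$. This is a polynomial of degree $t$ in $x$, and it is at most $(x/k)^t$. Both claims follow. $\square$

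We will also use that, for $T\subseteq S$,
$$\nu\{b:b\cap S=T\}=\sum_{T\subseteq T'\subseteq S}(-1)^{|T'\setminus T|}\,\nu\{b:b\supseteq T'\}. \tag{10}$$

**Proof of the lower bounds in Proposition 2.**

*Predisposition.* Let $K=\sqrt{k/\log k}$, and take $k$ large enough that $K\ge1/r$ and $k\ge K^2\log K$. Let $G$ be binary with $\Pr(G=1)=(1-r)/(1-1/K)$. If $G=0$, put $B=\emptyset$ and $Z_S=0$. If $G=1$, use the scheme (5) with probability $1/K$ of no reaction. Then $\Pr(B=\emptyset)=r$.

In that scheme, $q\le(\log K)/k$, so $W=K^2(1-q^2)^k=K^2\{1-o(1)\}$. Therefore
$$rv=\Pr(G=1)\,\frac{W-1}{2K}=(1-r)K\{\tfrac12+o(1)\}.$$

*Cumulative dose.* Apply Lemma 3 with $d=\lfloor\sqrt k\rfloor$. Give $B$ the law $\mu$ with $\mu(\emptyset)=r$ and $\mu(b)=(1-r)|\nu(b)|/N$ otherwise. On its support, define
$$h(b)=\frac{r(1-r)}{17}\,\frac{\nu(b)}{\mu(b)}.$$
Then $|h|\le1$. By (10), $\mathbb E\{h(B)\mid B\cap S\}=0$ whenever $|S|\le d$. Thus $Z_S=(d+1-|S|)_+\,h(B)$ is a scheme. Its value is $(d+1)(1-r)/17\ge(1-r)\sqrt k/17$.

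*No additional restriction.* We now use a much smaller $d$. The conditional means of $h$ will be nonzero, but small enough to be subtracted for sets $S$ of size up to order $k/\log k$.

Let
$$d=\lceil2\log k\rceil,\qquad \theta=ed^2/k,\qquad s_0=\lfloor k/(6ed)\rfloor,$$
with $k$ large enough that $\theta\le1/2$. Take $\nu$ from Lemma 3. Let $\pi$ be the law of a set that includes each dose independently with probability $\theta$. Give $B$ the law
$$\mu(\emptyset)=r,\qquad \mu(b)=\frac{1-r}2\Big\{\frac{|\nu(b)|}N+\frac{\pi(b)}{1-\pi(\emptyset)}\Big\}\quad(b\ne\emptyset).$$
With $\eta=r(1-r)/34$, we have $\mu\ge\eta|\nu|$ and $\mu\ge17\eta\pi$. Define $h=\eta\nu/\mu$ and $h_S=\mathbb E\{h(B)\mid B\cap S\}$. Then $|h|\le1$, $h(\emptyset)=(1-r)/34$, and $h_\emptyset=0$.

Lemma 3 gives $|\nu\{b:b\supseteq T'\}|\le17e^{-d}\theta^{|T'|}$ for every $T'$. By (10), and because $(1+\theta)/(1-\theta)\le e^{3\theta}$,
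$$|\nu\{b:b\cap S=T\}|\le17e^{-d}\theta^{|T|}(1+\theta)^{|S\setminus T|}\le17e^{-d+3\theta|S|}\,\pi\{b:b\cap S=T\}.$$
Multiply by $\eta$ and divide by $\mu\{b:b\cap S=T\}$. For $|S|\le s_0$, we obtain
$$|h_S|\le e^{-d+3\theta s_0}\le e^{-d/2}\le1/k.$$
Now set
$$Z_S=\tfrac12(s_0-|S|)_+\{h(B)-h_S\}.$$
The conditional mean of $Z_S$ given $B\cap S$ is zero. Adding a dose changes $Z_S$ by at most $\frac12(1+2s_0/k)\le1$. Hence this is a scheme, and its value is $(1-r)s_0/68$, which has order $(1-r)k/\log k$. $\square$

## Appendix C. Weakening the assumptions

**Proof of Proposition 3.** In each example, $G$ and $U$ are constant, $D=D_A$, and $V$ is an independent uniform variable. Each example has $\Delta=0$.

(a) Let $R^S=B\cap S$. Let $|B|$ equal $0$, $1$ or $2$ with probabilities $1/2$, $1/4$ and $1/4$, with $B$ uniform given its size. Writing $s=|S|$, let $Z_S$ take the respective values
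$$\frac{k-s}4,\qquad-\frac{2k-s-1}2,\qquad\frac{k-1}2.$$
These values are bounded by $k$ in absolute value and change by at most $1/2$ per dose.

The probability that $B$ meets $S$ is $s/k$ given $|B|=1$, and $s(2k-s-1)/\{k(k-1)\}$ given $|B|=2$. Hence $\mathbb EZ_S=\mathbb E(Z_SD_A^S)=0$. The outcome (3) is therefore independent of $D_A^S$ for every $S$, while $SACE=-k\delta/4$.

(b) Let $B$ be $\emptyset$ or $\{k\}$ with equal probabilities, and let $R^S=\emptyset$ for $S\ne[k]$. Use (3) with $Z_S=k-|S|$ if $B=\emptyset$, and $Z_S=-(k-|S|)$ otherwise. For every $S$, either $R^S$ or $Z_S$ is constant, so Assumption 1 holds. Assumptions 3 and 4 also hold, and $SACE=-k\delta$.

(c) Let $B$ include the doses independently with equal probabilities, chosen so that $r=1/2$. Let $H$ be an independent fair sign. Put $B_0=B$ if $H=1$, and let $B_0$ be an independent copy of $B$ if $H=-1$. Define
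$$R^S=(B\cap S)\cup(B_0\setminus S),\qquad Y_S=\mathbf 1\{V\le\tfrac12+\delta|S|H\}.$$
The law of $R^S$ does not depend on $H$, so Assumptions 1, 2 and 4 hold. The probability of being an always-survivor is $1/2$ when $H=1$ and $1/4$ when $H=-1$. Thus $H$ has mean $1/3$ among always-survivors, and $SACE=k\delta/3$. $\square$

## Appendix D. Natural effects

**Proof of Proposition 4.** For each $m$, the variables $Z^m_S=\{\mathbb E(Y_{S,m}\mid B)-\mathbb EY_{S,m}\}/\delta$ form a scheme. Assumption 5 also gives $\mathbb E(Y\mid A=0,M=m)=\mathbb EY_{\emptyset,m}$. Hence
$$\mathcal E=\delta\,\mathbb E\{(Z^1_\emptyset-Z^0_\emptyset)f(B)\}. \tag{11}$$
For part (a), $|\mathbb E\{Z^m_\emptyset f(B)\}|\le r\beta_k(r)\le20k/\log k$ by Proposition 2. If $r$ is 0 or 1, the expectation is zero.

For part (b), we use the standard amplification and duality arguments for approximate degree [17]. Let $d=\widetilde{\deg}(f)$, and let $P$ be an approximating polynomial of degree $d$. Then $p=(3P+1)/5$ lies in $[0,2/5]$ where $f=0$, and in $[3/5,1]$ where $f=1$.

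The probability that a $\mathrm{Binomial}(t,p)$ variable exceeds $t/2$ is a polynomial of degree at most $td$ in the reaction indicators. By Hoeffding's inequality, it is within $e^{-t/50}$ of $f$. Therefore
$$\sum_se_s(f)\le d\sum_{t\ge0}e^{-t/50}\le51d.$$
The upper bound follows from (7) and (11).

For the lower bound, note that $e_{d-1}(f)>1/3$. By linear programming duality, there is a signed measure $\nu$ that annihilates all polynomials of degree below $d$ and satisfies $\sum_b|\nu(b)|=1$ and $\sum_b\nu(b)f(b)>1/3$. Give $B$ the law $|\nu|$. Then
$$Z_S=(d-|S|)_+\operatorname{sign}\nu(B)$$
is a scheme.

Let $B_0$ be an independent, uniformly distributed subset of $[k]$, and put $R^S=(B\cap S)\cup(B_0\setminus S)$. Both mediator values then occur in the control arm. By rescaling the outcome, we may assume $k\delta\le1/2$. Define $Y_{S,1}$ by (3), and set $Y_{S,0}=0$. Assumptions 2 and 5 hold, and (11) gives $\mathcal E>\delta d/3$. $\square$
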